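# A Cubic-Logarithmic Time Law for Fitting Multi-Gaussian Kernels under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**—Multi-kernel correntropy scores errors with a mixture of $m$ Gaussians whose weights, centers and bandwidths are fitted to the error density. We determine the worst-case cost of solving this fit globally, for nonnegative weights that sum to one. Let the $N$ errors and the centers lie in $[0,1]$, let the bandwidths lie in $[1/R,1]$, let the required accuracy be $1/R$, and put $L=\log(mNR)$. A dynamic program takes time $\exp(O(L^3))$. Our main result is that, under the Exponential Time Hypothesis (ETH), time $\exp(L^3/\log^C L)$ is impossible for an absolute constant $C$. Under randomized ETH the same two bounds, with $L=\log(m/\epsilon)$, hold for properly learning, to $L_1$ error $\epsilon$, a density on $[0,1]$ that is within $\epsilon^{1+c_0}$ of such a mixture with $R=1/\epsilon$. Here $c_0>0$ is a small constant, and the lower bound allows the learner arbitrary centers and bandwidths. Learning from an exact, uncontaminated mixture is not covered by the lower bound.

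**Index Terms**—Multi-kernel correntropy, Gaussian mixture, robust proper learning, quasi-polynomial time.

## I. INTRODUCTION

A robust learning method depends on the match between its loss function and the errors it meets. Correntropy [1] scores an error with one Gaussian kernel at the origin, and mixture correntropy [2] uses several. Chen *et al.* [3] freed the centers as well. Their multi-kernel correntropy (MKC) uses a mixture of $m$ Gaussians, with $3m$ parameters chosen to minimize the $L_2$ distance to the error density. They identify this choice as a main obstacle to using MKC, and they make it by K-means and coordinate search, without a guarantee of global optimality. We ask how much time such a guarantee costs.

In learning theory, fitting a density by a mixture with a prescribed number of components is called proper learning. Recovering the mixture's parameters needs exponentially many samples in $m$ [4], [5], whereas a piecewise polynomial estimate of the density takes nearly linear time [6]. Proper learning lies between these tasks. Candidate search [7] has cost exponential in $m$. Li and Schmidt [8] gave a robust proper learner with running time $(m\log\frac1\epsilon)^{O(m^4)}+\tilde O(m/\epsilon^2)$. The recent proper estimator of [9] for location mixtures also keeps $m$ fixed. Liu, Li and Moitra [10] reached polynomial time by allowing a polylogarithmic factor more components. They conjectured that learning and model selection are hard without this relaxation.

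In this paper we determine the running time under ETH [11]. Its logarithm is the cube of the logarithm of the problem size, up to iterated logarithmic factors. For contaminated data, and under randomized ETH, this gives the conjecture of [10] in a quantitatively sharp form.

The exponent has three sources. At resolution $e^{-L}$ there are about $L$ scales. At each scale about $L$ overlapping Gaussians can be told apart, and the weight of each holds about $L$ bits. We show that nearly all of these $L^3$ bits can be made to carry a satisfying assignment. The difficulty is that separating the Gaussians of one scale amplifies errors by about $e^L$, and this loss must not compound over the scales.

Several ingredients are borrowed. Deconvolution and the counting of sign changes were applied to Gaussian mixtures in [4], [5], and our alternation argument is modeled on the classical one of de la Vallée Poussin. Dense Gaussian combs were used to produce many modes in [12] and to approximate constants in [10]. Local sparsification by Carathéodory's theorem is also from [10]. Using logarithmically many scales as parallel wires is analogous to lower bounds in the hyperbolic plane [13].

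Section II states the results, and Section III gives properties of Gaussian sums. Sections IV and V contain the reduction, Section VI the algorithm, and Section VII the conclusion.

## II. THE KERNEL DETERMINATION PROBLEM

### A. Definitions

Let $\kappa_\sigma(x)=(\sqrt{2\pi}\sigma)^{-1}e^{-x^2/2\sigma^2}$. A *Gaussian sum* is a finite sum of terms $\lambda\kappa_\sigma(x-c)$ with real weights $\lambda\ne0$. It is *positive* if all weights are positive. The *height* of a term is its value at $c$.

An *$m$-kernel* is a positive Gaussian sum with at most $m$ terms and total weight one. It is *$R$-admissible* if its centers lie in $[0,1]$ and its bandwidths lie in $[1/R,1]$. A *histogram* is a density on $[0,1]$ that is constant on equal bins.

For errors $e_1,\dots,e_N\in[0,1]$, the objective of [3, (23)] with the model held fixed is
$$\hat U(F)=-\frac12\int F^2+\frac1N\sum_{j=1}^N F(e_j).\tag{1}$$
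*Kernel determination* asks for an $R$-admissible $m$-kernel that maximizes (1) over that class to within $1/R$.

We use ETH in the form that 3-SAT with $\nu$ variables has no algorithm with running time $2^{o(\nu)}$. Randomized ETH says the same for bounded-error algorithms.

### B. Main Results

There are absolute constants $c_0,\epsilon_0,C>0$ for which the following hold.

**Theorem 1.** Let $L=\log(mNR)$. Kernel determination can be solved in time $\exp(O(L^3))$. Under ETH, no deterministic algorithm solves it in time $\exp(O(L^3/\log^CL))$.

**Theorem 2.** Let $\epsilon\le\epsilon_0$ and $L=\log(m/\epsilon)$. A learner receives $m$, $\epsilon$, and independent samples from a density $p$ on $[0,1]$ that is within $L_1$ distance $\epsilon^{1+c_0}$ of a $(1/\epsilon)$-admissible $m$-kernel. With probability at least $2/3$ it must return an $m$-kernel $F$, admissible or not, with $\|F-p\|_1\le\epsilon$. This can be done in time $\exp(O(L^3))$. Under randomized ETH it cannot be done in time $\exp(O(L^3/\log^CL))$.

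Both lower bounds follow from an unconditional reduction.

**Theorem 3.** Let $r\in\{1,2\}$ and let $\nu$ be large. A 3-CNF formula with $\nu$ variables can be converted, in time $\epsilon^{-O(1)}$, into a number $\epsilon$ with
$$\nu^{1/3}\le\log(1/\epsilon)\le\nu^{1/3}(\log\nu)^{O(1)},$$
an integer $m\le1/\epsilon$, and a histogram $p$ with $\epsilon^{-O(1)}$ bins, such that:

1. if the formula is satisfiable, some $(1/\epsilon)$-admissible $m$-kernel has $\|F-p\|_r\le\epsilon^{1+2c_0}$;
2. otherwise, every $m$-kernel has $\|F-p\|_r>\epsilon$.

*Remark:* The gap is a power of $\epsilon$. The lower bound therefore applies to the guarantee $O(\mathrm{OPT})+\epsilon$ of [8], where OPT is the distance from $p$ to the $m$-kernels. It also applies to the learning and model selection guarantees of [10] if no extra components are allowed, even when $p$ is given explicitly.

## III. PROPERTIES OF GAUSSIAN SUMS

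Let $S(f)$ be the number of sign changes of $f$. We use three published facts.

- **(F1)** Let $\rho$ be Borel with at most polynomial growth, and let $\mu$ be Lebesgue measure plus finitely many atoms. Then $x\mapsto\int\kappa_\sigma(x-y)\rho(y)\,d\mu(y)$ has at most $S(\rho)$ sign changes [14].
- **(F2)** A positive Gaussian sum on the line with $n$ terms has at most $n$ local maxima [15].
- **(F3)** If $P$ is a polynomial of degree at most $n$, $I$ is an interval, and $A\subset I$ has positive measure, then $\max_I|P|\le(4|I|/|A|)^n\sup_A|P|$ (Remez's inequality [16]).

**Property 1.** Let $\rho$ be as in (F1). If $f$ is $\kappa_\ell*\rho$ plus $k$ Gaussian terms of bandwidth at most $\ell$, then $S(f)\le S(\rho)+2k$. In particular, a polynomial of degree $D$ plus any $k$ terms has at most $D+2k$ sign changes.

*Proof:* Build $f$ from $\rho$ by alternately convolving with a Gaussian and adding a point mass, in order of decreasing bandwidth. A point mass adds at most two sign changes, and by (F1) a convolution adds none. A polynomial is $\kappa_\ell*P$ for a polynomial $P$ of the same degree, for every $\ell$. ∎

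An *$(\ell,n)$-net* is an arithmetic progression of $n$ points in $I=[-4\ell\sqrt n,4\ell\sqrt n]$ with step between $\ell/(2\sqrt n)$ and $2\ell/\sqrt n$.

**Property 2.** There is an absolute constant $C_1$ with the following property. In Property 1, suppose that $S(\rho)+2k+2\le n/2$ and that $|f|\le\gamma$ at half or more of the points of an $(\ell,n)$-net, where $\gamma>0$. Then for $0<\theta\le1$ the set
$$A=\{y\in I:\ |\rho(y)|>\gamma(C_1/\theta)^n\}$$
has measure less than $\theta\ell\sqrt n$.

*Proof:* Take $\ell=1$, write the net as $x_s=x_0+sh$, and suppose that $|A|\ge\theta\sqrt n$. For $\alpha\in\mathbf R^n$,
$$\sum_s\alpha_s\kappa_1(x_s-y)=\kappa_1(y)e^{x_0y}P(e^{hy}),\qquad P(z)=\sum_{s<n}\alpha_se^{-x_s^2/2}z^s .$$
The map $y\mapsto e^{hy}$ sends $I$ into $[0,e^8]$, and it sends any half of $A$ to a set of measure $\Omega(\theta)$. The absolute coefficient sum of $P$ is at most $e^{O(n)}\max_{[0,e^8]}|P|$. Apply (F3) to the half of $A$ on which $|P(e^{hy})|$ is smallest, and integrate over the other half. For a suitable $C_1$ this gives
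$$\int_A\Big|\sum_s\alpha_s\kappa_1(x_s-y)\Big|\,dy\ge2(\theta/C_1)^n\|\alpha\|_1 .$$

Consider the vectors $(\kappa_1*\chi(x_s))_s$ with $|\chi|\le\gamma(C_1/\theta)^n\mathbf 1_A$. They form a compact convex set whose support function is at least $2\gamma\|\alpha\|_1$, so the set contains $[-2\gamma,2\gamma]^n$. Choose $\chi$ so that $\kappa_1*\chi$ alternates between $\pm2\gamma$ at the net points where $|f|\le\gamma$. Then $S(f+\kappa_1*\chi)\ge n/2-1$. But $\rho+\chi$ has the sign of $\rho$ everywhere, which contradicts Property 1. ∎

For a Gaussian sum $\Phi$, let $\Phi^{[v]}$ be obtained by deleting the terms with $\sigma^2\le v$ and replacing $\sigma^2$ by $\sigma^2-v$ in the others, keeping weights and centers. If no term is deleted, then $\Phi^{[v]}(z)=\mathbf E[\Phi(z+\mathrm i\sqrt v Z)]$ with $Z$ standard normal.

**Property 3.** There are an absolute constant $t$ and integers $n_w$ with $w\le n_w\le w(\log w)^{O(1)}$ such that the following holds for large $w$. Let $\Phi=\Phi_1+B$, where $\Phi_1$ has at most $20w$ terms, all terms of $B$ have bandwidth at least $t$, and for some $\beta>0$,
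$$|B(z)|\le\beta e^{(\operatorname{Im}z)^2/t^2}\qquad(z\in\mathbf C).$$
Suppose that $|\Phi|\le\beta t^{-n_w}$ on a progression of $n_w$ points in $[-\sqrt{n_w},\sqrt{n_w}]$ with step between $1/(2\sqrt{n_w})$ and $1/\sqrt{n_w}$. Then for each $v\in[1/2,1]$, every subinterval of $[-1,1]$ of length $w^{-20}$ contains a point where $|\Phi^{[v]}|\le\beta$.

*Proof:* Move the midpoint of the subinterval to $0$. Put $b_i=(81/80)^i\log t$, and put $\ell_i=te^{-b_i}$ for $i\ge1$. Let $J=O(\log\log w)$ be the first index with $\ell_J\le w^{-21}$. For large $t$ we have $\sum_{i\ge1}\ell_i^2\le1/4$. We can therefore choose $\ell_0\in[1/2,1]$ so that $v_i=\sum_{j<i}\ell_j^2$ satisfies $v_J=v$. Put $D_i=50w\cdot4^{J-i}$ and $n_w=4D_0$.

We claim that $|\Phi^{[v_i]}|\le\beta e^{-D_ib_i/2}$ at half or more of the points of some $(\ell_i,4D_i)$-net. The hypothesis gives the case $i=0$, and the case $i=J$ gives the conclusion.

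Assume the claim for $i$. Let $P$ be the Taylor polynomial of $B^{[v_{i+1}]}$ at $0$ of degree $D_i$. Since $|B^{[v_{i+1}]}(z)|\le2\beta e^{2|z|^2/t^2}$, Cauchy's estimate bounds the $k$-th Taylor coefficient by $2\beta(e^2/(t\sqrt k))^k$. For $|x|\le8\ell_i\sqrt{D_i}$ and $k>D_i$, both $|x|^k$ and $\mathbf E|x+\ell_iZ|^k$ are at most $(9\ell_i\sqrt k)^k$. Hence on this interval
$$|B^{[v_{i+1}]}-P|,\quad |B^{[v_i]}-\kappa_{\ell_i}*P|\ \le\ \beta(70e^{-b_i})^{D_i}\le\beta e^{-D_ib_i/2}.$$

Apply Property 2 with
$$\rho=\Phi_1^{[v_{i+1}]}+P,\qquad f=\Phi_1^{[v_i]}+\kappa_{\ell_i}*P,\qquad n=4D_i,\qquad\theta=e^{-b_i/40}.$$
Its sign condition holds by Property 1, because $D_i+40w+2\le2D_i$. For large $t$ we obtain
$$|\Phi^{[v_{i+1}]}|\le3\beta C_1^{4D_i}e^{-2D_ib_i/5}\le\beta e^{-D_{i+1}b_{i+1}/2}$$
on the same interval, outside a set of measure at most $\theta\ell_i\sqrt{4D_i}\le\frac12\ell_{i+1}\sqrt{4D_{i+1}}$.

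Average over the offsets of a progression of step $\ell_{i+1}/\sqrt{4D_{i+1}}$ in $[0,\ell_{i+1}\sqrt{4D_{i+1}})$. For some offset, at least half of its points avoid the exceptional set. This is the claim for $i+1$. ∎

*Remark:* The sum $B$ may have any number of terms, and the terms of $\Phi_1$ need no separation and no lower bound on their weights. This is why Theorem 3 can allow arbitrary bandwidths.

## IV. A MULTISCALE MEMORY

### A. Definitions

Let $w$ be the least integer with $(w-1)w^2\ge\nu$. By repeating clauses, assume that their number $\mu$ satisfies $w\le\mu\le w^{O(1)}$. All asymptotics refer to $w\to\infty$. Put
$$K=\lceil\sqrt{n_w}\log w\rceil,\qquad\Gamma=e^{K^2}.$$
Thus $t^{n_w}$ and $\exp(O(w\log^{3/2}w))$ are $\Gamma^{o(1)}$. A quantity is *negligible* if it is eventually smaller than every fixed power of $1/\Gamma$.

Let $M$ be the least multiple of $2w^4$ with $M^w\ge\Gamma$. It exceeds every fixed power of $w$. For the levels $j=1,\dots,w$, put
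$$T_j=M^{w-j},\qquad\sigma_j=T_j/K,\qquad T=\mu T_1\le\Gamma^2 .$$

Level $j$ divides $[0,T]$ into *cells* of length $T_j$. Each cell holds a *block* of $5w$ *carriers*. The $i$-th carrier $a$ of the block has its center $c_a$ at distance $i\sigma_j/(5w)$ to the right of the cell's midpoint, and
$$g_a(x)=e^{-\xi_a^2/2},\qquad\xi_a=(x-c_a)/\sigma_j .$$
Let $k_0$ be the total number of carriers, and let $f_0=\sum_ag_a$. Then $f_0\le6w^2$. The *grid* is $w^{-4}\mathbf Z\cap[-T,2T]$.

A *tangent function* is a sum $u=\sum_aq_a(\xi_a)g_a$ with polynomials $q_a$ of degree at most two. Let $|u|$ be the largest absolute coefficient of these polynomials. The number $y_a=q_a(0)$ is the *register* of $a$. Write $u_j$ and $u_{\le j}$ for the parts of $u$ from level $j$ and from levels at most $j$, and put $u_*=u_{\le w-1}$.

### B. Rigidity

**Proposition 1.** Let $g$ be a positive Gaussian sum with at most $k_0$ terms, centered in $[-T,2T]$. Suppose that $|g-f_0|\le\gamma\le\Gamma^{-2}$ on the grid. Then there is a tangent function $u$ with $|u|\le\Gamma\gamma$ and $\|g-f_0-u\|_\infty\le\Gamma^3\gamma^2$.

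*Proof:* Between adjacent grid points, a term of bandwidth at least $w^{-4}$ is at most $e^{1/8}$ times the larger of its two grid values. Outside $[-T,2T]$ it decays. So these terms of $g$ sum to $O(w^2)$ everywhere. Also, if $x'$ lies between $x$ and the center of a positive term $G$ of bandwidth $\sigma$, then
$$G(x)\le G(x')\,e^{-(x-x')^2/2\sigma^2}.\tag{2}$$
When discussing a carrier $a$ of level $j$, we use coordinates in which $c_a=0$ and $\sigma_j=1$. In these coordinates the points of $w^{-4}T_j\mathbf Z$, called *sites*, have spacing $K/w^4$. The sites near $a$ belong to the grid and are cell boundaries of every finer level.

*Step 1: matching.* A term *matches* $a$ if $|c|\le w^{-10}$ and $|\sigma^2-1|\le w^{-20}$. No term matches two carriers. Choose one representative term for each matched carrier, and call the other terms of $g$ *strays*.

Suppose that some blocks contain unmatched carriers, and select one unmatched carrier in each such block. By the bound on the number of terms, there are at most $5w$ strays per selected carrier. Call a term with $|c|\le K/4$ *medium* if $w^{-4}\le\sigma<t$, and *narrow* if $\sigma<w^{-4}$. A stray is medium for at most one selected carrier and narrow for at most $w$. Charge $1/2$ for each medium stray and $1/(2w)$ for each narrow one. By averaging, some selected carrier $a$ has at most $10w$ medium strays and at most $10w^2$ narrow strays.

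Let $B$ consist of the terms of $g-f_0$ with $\sigma\ge t$. It satisfies the growth bound of Property 3 with $\beta=w^3$. Let $\Phi_1$ consist of the medium terms of $g-f_0$. There are at most $5w+5w+10w$ of them.

At sites with $|x|\le\sqrt{n_w}=o(K)$, the remaining terms are bounded as follows.

- Terms with $\sigma<t$ and $|c|>K/4$ contribute $\Gamma^{-\Omega(1)}$ in total, by (2) with sites $x'$ near $\pm K/5$.
- Finer carriers and their representatives contribute $\Gamma^{-\Omega(1)}$, because the sites are boundaries of their cells.
- Each narrow stray contributes $\Gamma^{-\Omega(1)}$ except at two sites, again by (2).

The sites contain at least $w^{2.9}$ disjoint progressions of the kind required in Property 3. One of them avoids the at most $20w^2$ exceptional sites. On it, $\Phi=\Phi_1+B$ is at most $\Gamma^{-\Omega(1)}\le\beta t^{-n_w}$ in absolute value. With $v=1-w^{-30}$, Property 3 gives a point $|y|\le w^{-15}$ with $|\Phi^{[v]}(y)|\le w^3$.

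However, $-g_a^{[v]}(y)\le-w^{15}/2$, and the other carriers contribute negatively. A term $G$ of $g$ with $s^2=\sigma^2-v>0$ satisfies
$$\frac{G^{[v]}(y)}{G(y)}=\frac\sigma s\exp\Big(-\frac{v(y-c)^2}{2s^2\sigma^2}\Big)=O(w^{10}),$$
because $a$ is unmatched, so that $\sigma^2>1+w^{-20}$ or $|c|>w^{-10}$. The positive terms thus contribute $O(w^{12})$, a contradiction. Hence matching is a bijection between terms and carriers.

*Step 2: linear stability.* Let $\Delta$ be the largest deviation in height, center or variance between a carrier and its match, each measured in that carrier's coordinates. Let $a$ attain it, and suppose that $\Delta>\Gamma\gamma$. For complex $\xi$, each matched difference is
$$O(\Delta)\exp\big(-(\operatorname{Re}\xi)^2/4+(\operatorname{Im}\xi)^2\big).$$
Let $\Phi_1$ collect the differences in the block of $a$, and let $B$ collect those of coarser levels. All other differences contribute $\Delta\Gamma^{-\Omega(1)}$ at the sites used above. Property 3 therefore applies with $\beta=w^3\Delta$.

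Take $v=1-\delta^2$ with $\delta=w^{-5}$. Let the match $G$ of $a$ have height $h$, center $c$ and bandwidth $\sigma$. Then $G^{[v]}(y)/g_a^{[v]}(y)=e^{P(y/\delta)}$ for a quadratic $P$. Its quadratic and linear coefficients are $(1+o(1))(\sigma^2-1)/(2\delta^2)$ and $(1+o(1))c/\delta$. Its constant term is $\log h+O(|c|/\delta+|\sigma^2-1|/\delta^2)$.

If $h\le2$, some coefficient is $\Omega(\Delta)$ in absolute value, so $|e^P-1|=\Omega(\Delta)$ on a subinterval of $[-1,1]$ of length $\Omega(1)$. If $h>2$, the same holds because $e^P=(1+o(1))h$. Thus $|G^{[v]}-g_a^{[v]}|=\Omega(w^5\Delta)$ on a subinterval of $[-\delta,\delta]$ of length $\Omega(\delta)$. There the other pairs of the block contribute $o(\Delta)$, and $|B^{[v]}|\le2\beta$. This contradicts Property 3.

Hence $\Delta\le\Gamma\gamma$. Expanding each term to first order in its three parameters gives $u$, with remainder $O(w^2\Delta^2)$. ∎

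### C. Reading the Registers

A *functional* is a map $\psi(f)=\sum_s\omega_sf(x_s)$, and its norm is $\sum_s|\omega_s|$. Write $X\simeq Y$ if $|X-Y|$ is at most a negligible multiple of $|u|$, uniformly over tangent functions $u$. A *probe* of level $j$ is a progression of $n'=\lceil K^2/\sqrt{\log w}\rceil$ points with step between $w^{-10}\sigma_j$ and $w^{-3}\sigma_j$.

**Proposition 2.** Functionals with the following properties can be computed in time $\Gamma^{O(1)}$. In (a) and (b), $\psi$ has norm $\Gamma^{o(1)}$ and is supported on any prescribed level-$j$ probe, whose first point is denoted by $x_0$.

(a) For a carrier $a$ of level $j$ and any coefficient $y$ of $q_a$, we have $g_a(x_0)\,y\simeq\psi(u_{\le j})$.

(b) For $|x-x_0|\le T_j$, we have $u_{\le j-1}(x)\simeq\psi(u_{\le j})$.

(c) For $j<w$ and $x\in T_{j+1}\mathbf Z$, we have $u_{\le j}(x)\simeq\psi(u_*)$, where $\psi$ has norm at most $2^w$ and is supported on integers within $wT_{j+1}$ of $x$.

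*Proof:* (a) Take $x_0=0$ and $\sigma_j=1$. Put $\varrho=(\log w)^{1/4}$ and $D=\lceil\varrho^2w\rceil$, so that $w^{O(D)}=\Gamma^{o(1)}$. Let $\mathcal B$ be the set of level-$j$ carriers with $|c_b|\le\varrho K$. If $a\notin\mathcal B$, take $\psi=0$.

Let $P$ be the Taylor polynomial of $u_{\le j-1}$ of degree $D$. That function is bounded by $w^3|u|$ on the disc of radius $M$. Hence on the unit disc
$$u_{\le j}\simeq U:=P+\sum_{b\in\mathcal B}q_bg_b .$$
The commuting operators $\partial+x-c_b$ satisfy
$$(\partial+x-c_b)(qg_a)=\big(q'+(c_a-c_b)q\big)g_a .$$
Therefore $\prod_{b\in\mathcal B\setminus\{a\}}(\partial+x-c_b)^3$ maps $U$ to $\tilde qg_a$ plus a polynomial of degree less than $n=D+3|\mathcal B|=O(D)$. The map $q_a\mapsto\tilde q$ on quadratics has an inverse of norm $w^{O(D)}$, since $|c_a-c_b|\ge1/(5w)$.

Now apply $\partial^n$ and divide by $g_a$. The result is the polynomial $(\partial_\xi-\xi)^n\tilde q$ in $\xi=\xi_a$. Its three highest coefficients determine $\tilde q$ through a triangular system with diagonal $\pm1$ and entries $O(n^2)$. Consequently $g_a(0)y$ is a linear combination of the derivatives of $U$ at $0$ of order $O(D)$, with coefficients $w^{O(D)}$.

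To obtain these derivatives, interpolate $u_{\le j}$ on the probe. Let $\ell\in[w^{-10},w^{-1}]$ be $n'$ times its step. Since $|u_{\le j}|\le w^3|u|$ on the unit disc, Hermite's remainder formula bounds the interpolation error on $|z|\le\ell$ by $O(w^3(4\ell)^{n'})|u|$, a negligible multiple of $|u|$. The Lagrange polynomials are $e^{O(n')}=\Gamma^{o(1)}$ on that disc. Cauchy's estimates cost a further factor $w^{O(D)}$. This proves (a).

(b) By (a), the derivatives of $u_j$ at $0$ up to order $D$ can be read with norm $\Gamma^{o(1)}$. Subtracting them from those of $u_{\le j}$ gives $P$. Finally, $u_{\le j-1}(x)\simeq P(x)$ for $|x|\le K$.

(c) The case $j=w-1$ is trivial. To pass from $j$ to $j-1$, let $x\in T_j\mathbf Z$ and write $u_{\le j-1}(x)=u_{\le j}(x)-u_j(x)$. Only carriers within $\varrho T_j$ of $x$ matter. Since $x$ is a cell boundary, each of them has $(1+\xi_a^2)g_a(x)\le\Gamma^{-1/9}$. Read its coefficients by (a), using a probe in $T_{j+1}\mathbf Z$ that starts within $\sigma_j$ of its own center.

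This expresses $u_{\le j-1}(x)$ through values of $u_{\le j}$ on $T_{j+1}\mathbf Z$ within $(\varrho+1)T_j$ of $x$, with norm at most $1+\Gamma^{-1/9+o(1)}\le2$. Now apply the induction hypothesis. Over all levels, the errors grow by a factor of at most $2^{w+1}=\Gamma^{o(1)}$.

All steps are explicit, and arithmetic with $K^4$ bits suffices. ∎

*Remark:* Part (c) prevents compounding. A block is read at its center, and the result is used only at a cell boundary, where the Gaussian decay outweighs the cost of reading.

### D. Encoding a Formula

The cells of level $w$ are the intervals $[b,b+1]$. Denote their registers by $y_{b,i}$. A *local equation* at $b$ is either a Boolean equation $y_{b,i}^2=y_{b,i}$, or an affine equation in $y_{b,\cdot}$, $y_{b+1,\cdot}$ and $u_*(b)$ whose coefficients and constant are at most $\Gamma^3$ in absolute value.

**Proposition 3.** In time $\Gamma^{O(1)}$ one can compute a system with at most $6w$ local equations at each $b$, such that:

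1. if the formula is satisfiable, some tangent function with constant polynomials $q_a$ and $|u|\le\Gamma^3$ solves it with negligible errors;
2. if a tangent function with $|u|\le\Gamma^{22}$ solves it with errors at most $\Gamma^{-10}$, the formula is satisfiable.

*Proof:* Group the variables into $w$-bit words indexed by $(j,i)$, with $j<w$ and $i\le w$. Word $(j,i)$ is to be stored, as an integer, in register $i$ of every block of level $j$.

A sum $\sum_{b_0\le b<b_1}\omega_bu_*(b)$ is *accumulated on track $i$* by the equations
$$y_{b_0,i}=0,\qquad y_{b+1,i}=y_{b,i}+\omega_bu_*(b)\quad(b_0\le b<b_1).$$
Its result is $y_{b_1,i}$. By Proposition 2(a) and (c), a register of level $j<w$ is such a sum, up to $\simeq$, with norm $\Gamma^{2+o(1)}$. We may use any probe in $T_{j+1}\mathbf Z$ that starts within $2T_j$ of the carrier. The sum is then supported within $wT_{j+1}$ of the probe.

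*Copies.* For every pair of adjacent blocks of level $j<w$ and every $i\le w$, accumulate the difference of their $i$-th registers on track $j$, and require the result to be zero. Place the $w$ probes in the first of the two cells, at distance at least $T_j/w^2$ from each other and from its boundary. The accumulations on each track are then disjoint.

*Clauses.* Give each clause its own level-1 cell. Near the midpoint of this cell, accumulate its three words on tracks $w$, $w+1$ and $w+2$, with a common end $b_1$. Declare $3w+2$ unused registers at $b_1$ Boolean. Require $3w$ of them to be the binary digits of the three results. Require the clause's three literals, each a digit or one minus a digit, to sum to one plus the other two Boolean registers. In all, $4w+4\le5w$ registers are used at $b_1$.

A satisfying assignment gives statement 1 by storing its words and the corresponding partial sums and digits.

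For statement 2, each accumulation errs by $O(T\Gamma^{-10})$. All copies of a word thus agree to within $O(T^2\Gamma^{-10})=o(1)$. Each Boolean register is within $2\Gamma^{-10}$ of $\{0,1\}$. After rounding, all clauses use the same binary expansion of each word, and their equations hold exactly. This gives a satisfying assignment. ∎

## V. REDUCTION TO KERNEL DETERMINATION

### A. From Equations to Interpolation

An *interpolation instance* consists of nodes $x_s$, targets $z_s\ge0$, tolerances $\tau_s>0$ and a budget $k$. A *$\gamma$-fit* is a positive Gaussian sum $G$ with at most $k$ terms, centered between the extreme nodes, such that $|G(x_s)-z_s|\le\gamma\tau_s$ for all $s$.

The instance is *$Q$-bounded* if its extreme nodes are $0$ and $1$, its nodes are at least $1/Q$ apart, $k\le Q$, $z_s\le Q$, and $1\le\tau_s\le Q$. A fit is *tame* if its heights are at most $Q$, its centers lie in $[1/3,2/3]$, and its bandwidths lie in $[1/Q,1/\log Q]$.

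**Proposition 4.** In time $\Gamma^{O(1)}$ one can compute a $Q$-bounded instance with at most $\Gamma^3$ nodes, where $\Gamma^{15}\le Q\le\Gamma^{O(1)}$. If the formula is satisfiable, the instance has a tame $\Gamma^{-15}$-fit. If the instance has any $1$-fit, the formula is satisfiable.

*Proof:* Put $A=\Gamma^{300}$, $H=\Gamma^{2000}$ and $\zeta=\Gamma^{-40}$. Every grid point is a node, with target $Af_0$ and tolerance $\Gamma^{20}$.

Give each local equation at $b$ its own gap between grid points in $[b,b+1]$. In the middle of the gap, place two consecutive level-$w$ probes of step $h=w^{-7}$. By Proposition 2(a) and (b), the equation can be written, with $d=u$ and up to reading errors, as
$$(1+\psi(d))^2-1+\psi'(d)=e.\tag{3}$$
Here $\psi$ and $\psi'$ are supported on the first and second probes, and their norms are at most $\Gamma^{-34}$. For an affine equation, take $\psi=0$ and multiply the equation by $\zeta$. For a Boolean equation in $y$, take
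$$\psi(u)\simeq\zeta y,\qquad\psi'(u)\simeq-(2\zeta+\zeta^2)y,\qquad e=0,$$
so that the left side becomes $\zeta^2(y^2-y)$.

*Chains.* Raise the modulus of every coefficient of $\psi$ and $\psi'$ to at least $\Gamma^{-200}$. Between consecutive probe points, insert at most two equally spaced points with coefficients $\pm\Gamma^{-200}$. We obtain *joints* $x_0<\dots<x_n$, with gaps in $[h/3,h]$, and coefficients $\omega_i$ whose signs $s_i$ alternate. We can arrange that $\psi$ uses the joints before some $x_{i_*}$, that $\psi'$ uses the others, and that $s_{i_*}=1$. If $\|d\|_\infty\le\Gamma^{23}$, these changes affect (3) by at most $\Gamma^{-170}$.

Put $a_i=1/|\omega_i|$. Joint $x_i$ is a node with tolerance $\Gamma^{-100}a_i$. Its target is $Af_0(x_i)$ plus $a_0$ if $i=0$, plus $2a_i$ if $0<i<n$, and plus $a_n(1+s_ne)$ if $i=n$.

Link $i$ is the interval $[x_{i-1},x_i]$. It contains two *inner nodes*, with targets $H$ and $H_i$ and tolerance $\Gamma^{400}$. Let a Gaussian take the values $\alpha,V,V',\beta$ at the four nodes of the link. Its logarithm is quadratic, so Lagrange extrapolation gives the following identities.

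- For $i\ne i_*$, put the inner nodes at the fractions $1/3$ and $2/3$ of the link. Then $\beta=\alpha(V'/V)^3$. Set $H_i^3=H^3a_i/a_{i-1}$.
- For $i=i_*$, put them at the fractions $1/3$ and $1/2$. Then $\beta=\alpha^2V'^8/V^9$. Set $H_i^8=H^9a_i/a_{i-1}^2$.

Write $\alpha=a_{i-1}(1+s_i\phi_i^-)$ and $\beta=a_i(1+s_i\phi_i^+)$. When $V=H$ and $V'=H_i$, the identities become
$$\phi_i^+=\phi_i^-\quad(i\ne i_*),\qquad1+\phi_{i_*}^+=(1+\phi_{i_*}^-)^2.\tag{4}$$
Put $\phi_0^+=0$ and $\phi_{n+1}^-=e$. At joint $i$, the sum of $Af_0+d$ and the Gaussians of the adjacent links exceeds the target by
$$s_ia_i\big(\phi_i^++\omega_id(x_i)-\phi_{i+1}^-\big).\tag{5}$$
Thus (4) and the vanishing of (5) together express (3).

The budget $k$ is $k_0$ plus the number of links. Both $k$ and the number of nodes are at most $\Gamma^3$.

We need one localization estimate. Suppose that a Gaussian is at least $H/(2k)$ at the first inner node of a link and at most $\Gamma^{301}$ at both of its joints. By log-concavity, it is at most $\Gamma^{301}$ outside the link. At all other joints and at all grid points it is at most
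$$\Gamma^{301}(2k\Gamma^{301}/H)^{1/3}\le\Gamma^{-260}.\tag{6}$$

*Completeness.* Take $d=u$ from Proposition 3. Then $Af_0+u$ is positive with $k_0$ terms. Define the numbers $\phi_i^\pm$ successively, by (4) and by making (5) vanish for $i<n$. They are $o(1)$. The four prescribed logarithms on each link lie on a parabola, which is concave because the inner values exceed the outer ones. So each link has a Gaussian with these values.

At the last joint, (5) is $O(\Gamma^{-170}a_n)$. With (6), every node has error at most $\Gamma^{-15}$ times its tolerance. The link Gaussians have heights $H^{O(1)}$ and bandwidths of order $h/\sqrt{\log H}$.

*Soundness.* A $1$-fit is at most $\Gamma^{301}$ at the joints. For each link, one of its terms is at least $H/(2k)$ at the first inner node. By the localization estimate, different links get different terms.

The remaining terms, at most $k_0$ in number, form a sum $g$ with $|g-Af_0|\le2\Gamma^{20}$ on the grid. Apply Proposition 1 to $g/A$, and put $d=g-Af_0$. This gives a tangent function $u$ with
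$$|u|\le2\Gamma^{21},\qquad\|d-u\|_\infty\le\Gamma^{-250}.$$
In particular, $g\le\Gamma^{301}$ everywhere. Each link's term therefore meets its two inner targets with relative error at most $\Gamma^{-1500}$.

At each joint, the bracket in (5) is $O(\Gamma^{-100})$. By induction along the chain, all $\phi_i^\pm$ are $o(1)$, (4) holds to within $O(\Gamma^{-1500})$, and (3) holds to within $\Gamma^{-99}$. Dividing by $\zeta$ or $\zeta^2$ shows that $u$ solves every local equation to within $\Gamma^{-10}$. By Proposition 3 the formula is satisfiable.

Finally, map $[-T,2T]$ onto $[0,1]$, and multiply the targets and tolerances by $\Gamma^{100}$. The largest bandwidth in the constructed fit becomes $1/(3\mu K)=o(1/K^2)$. Boundedness and tameness hold with $Q$ a fixed power of $\Gamma$. ∎

### B. From Interpolation to Density Fitting

A density constrains a fit everywhere, whereas an interpolation instance constrains it only at nodes. The next result, proved in Appendix A, removes this difference.

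**Proposition 5.** Let $r\in\{1,2\}$ and let $Q$ be large. From a $Q$-bounded instance with $n$ nodes one can compute, in time $Q^{O(1)}$, a number $\epsilon\in[Q^{-131},Q^{-125}]$, an integer $m\le1/\epsilon$, and a histogram $p$ with $Q^{O(1)}$ bins, such that:

1. a tame $\gamma$-fit with $1/Q\le\gamma\le1$ yields a $(1/\epsilon)$-admissible $m$-kernel with $\|F-p\|_r=O(n\gamma\epsilon)$;
2. any $m$-kernel with $\|F-p\|_r\le\epsilon$ yields a $1$-fit.

### C. Proofs of the Lower Bounds

*Proof of Theorem 3:* Combine Propositions 4 and 5. We have $\log(1/\epsilon)=\Theta(K^2)$ and $w=\Theta(\nu^{1/3})$. In the satisfiable case the distance is $O(\Gamma^{-12}\epsilon)$, which is at most $\epsilon^{1+2c_0}$ for a small absolute constant $c_0$. ∎

*Proof of the lower bound in Theorem 1:* Use Theorem 3 with $r=2$. Put $R=\lceil\epsilon^{-3}\rceil$ and $N=R^2$, and let $e_j$ be the $j/N$ quantile of $p$. An $R$-admissible kernel has total variation at most $R$ as a function, so
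$$\hat U(F)=\tfrac12\|p\|_2^2-\tfrac12\|F-p\|_2^2+O(1/R).$$
If the formula is satisfiable, any solution of kernel determination has $\|F-p\|_2\le\epsilon/2$. Otherwise it has $\|F-p\|_2>\epsilon$. Numerical integration distinguishes the cases in time $\epsilon^{-O(1)}$. Since $L=\nu^{1/3}(\log\nu)^{O(1)}$, running time $\exp(O(L^3/\log^CL))$ with $C$ large would decide 3-SAT in time $2^{o(\nu)}$. ∎

*Proof of the lower bound in Theorem 2:* Use Theorem 3 with $r=1$. Run the learner with accuracy $\epsilon/2$ on samples from $p$, and reject if it gives no $m$-kernel within its time bound. Estimate
$$\|F-p\|_1=2\mathbf E_p\big[(1-F/p)_+\big]$$
to within $\epsilon/5$ by sampling. This decides satisfiability with bounded error, again in time $2^{o(\nu)}$. ∎

## VI. GLOBAL DETERMINATION OF THE FREE PARAMETERS

**Proposition 6.** Let $r\in\{1,2\}$, let $m,R\le e^L$, and let $p$ be a histogram with $e^{O(L)}$ bins. For any fixed $C_2$, an $R$-admissible $m$-kernel minimizing $\|F-p\|_r^r$ to within $e^{-C_2L}$ can be found in time $\exp(O(L^3))$.

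*Proof:* Let $\delta=e^{-C_3L}$ with $C_3$ large. Group the terms of an optimal kernel by dyadic bandwidth range $[s,2s]$, and then by center, in intervals of length $s\sqrt L$.

Within a group, all Gaussian densities can be truncated to a common interval of length $O(s\sqrt L)$, with error $\delta$ in $L_1$ and $L_2$. On that interval their exponents are $O(L)$, so they can be replaced by polynomials of degree $O(L)$ with the same accuracy. By Carathéodory's theorem, $O(L)$ terms of the group, with the same total weight, reproduce the polynomial approximation of its sum. Doing this in every group changes the kernel by $O(\delta)$.

Round all parameters to a grid of size $e^{O(L)}$, preserving admissibility and the total weight. Truncate each term at distance $O(\sigma\sqrt L)$ from its center, with endpoints on the grid. Every point is now covered by $O(1)$ groups at each of $O(L)$ scales, hence by $O(L^2)$ terms.

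Optimize over all truncated grid kernels with this overlap bound by sweeping from left to right. The state records the terms covering the current point, the number of terms used, and their total weight. There are $\exp(O(L^3))$ states and transitions, and $\int|F-p|^r$ is additive along the sweep. Return the best kernel found, with the truncations removed. ∎

*Proof of the upper bounds:* For Theorem 1, let $\hat p$ be the histogram of the errors with $10R^3$ bins. Admissible kernels are $R^2$-Lipschitz, so (1) differs from $\frac12\|\hat p\|_2^2-\frac12\|F-\hat p\|_2^2$ by at most $1/(10R)$. Apply Proposition 6 with $r=2$.

For Theorem 2, let $F^*$ be the promised kernel. With $\lceil\epsilon^{-4}\rceil$ bins and $\epsilon^{-O(1)}$ samples, the empirical histogram satisfies
$$\|\hat p-F^*\|_1\le\epsilon^{1+c_0}+O(\epsilon^2)$$
with probability at least $2/3$, since averaging over bins is an $L_1$ contraction. Proposition 6 with $r=1$ then gives $\|F-p\|_1\le3\epsilon^{1+c_0}+O(\epsilon^2)\le\epsilon$. ∎

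## VII. CONCLUSION

Under ETH, globally determining an MKC kernel with probability weights and bounded parameter ranges takes time $\exp(L^{3\pm o(1)})$. Under randomized ETH, the same law holds for robust proper learning of such kernels. A polynomial-time rule for choosing the free parameters must therefore give up global optimality on some error samples.

These results are worst-case and asymptotic, and they do not predict the behavior of heuristics for small $m$. They do not cover signed weights, which the unconstrained weight update of [3] may produce. They also leave open whether an exact Gaussian mixture with arbitrary bandwidths can be properly learned in polynomial time.

## APPENDIX A: PROOF OF PROPOSITION 5

In this appendix, negligible means smaller than every fixed power of $1/Q$. We fill the space between the nodes with a dense comb. Its small ripples force a fit to spend one term per tooth, while its weights can absorb any small smooth function.

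*Construction.* Put
$$\eta=Q^{-10},\qquad\vartheta=Q^{-20},\qquad h=Q^{-70},\qquad\rho=Q^{-120}.$$
For each node choose a *hole* $I_s\subset[0,1]$, an interval containing $x_s$ of length $\eta\tau_s^{-r}$. Let $X$ be the set of points of $h\mathbf Z\cap[0,1]$ at distance at least $\vartheta$ from all holes.

For $x\in X$, let $l(x)$ be the number of lattice steps to the nearest point of $h\mathbf Z\setminus X$. Define $\varsigma_*$ by $e^{-2\pi^2\varsigma_*^2}=\vartheta$, and set
$$\varsigma(x)=\min\{\varsigma_*,\ \tfrac15+\vartheta^2l(x)\},$$
$$p_0=\sum_{x\in X}h\,\kappa_{h\varsigma(x)}(\cdot-x),\qquad p_1=p_0+\rho\sum_sz_s\mathbf 1_{I_s}.$$
Then $Z=\int p_1=1+o(1)$. Put $m=|X|+k$ and $\epsilon=c_1\rho\eta^{1/r}$, with $c_1$ a small absolute constant.

The function $p_1$ has total variation $Q^{O(1)}$, and its part outside $[0,1]$ is negligible. So we can compute a histogram $p$ with $Q^{O(1)}$ bins and $\|p-p_1/Z\|_r\le\epsilon/Q$.

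*Ripples.* We have $p_0=O(1)$ and $p_0'=O(1/h)$, and $p_0$ is negligible on the holes. Poisson summation gives
$$\sum_{j\in\mathbf Z}\kappa_\varsigma(y-j)=1+2\sum_{l\ge1}e^{-2\pi^2l^2\varsigma^2}\cos(2\pi ly).$$
For $1/5\le\varsigma\le\varsigma_*$, this is at least $1+2\vartheta$ at integers and at most $1-1.8\vartheta$ at half-integers.

Only terms within $\log^2Q$ lattice steps matter, so freezing $\varsigma$ locally changes $p_0$ by $O(\vartheta^2\log^4Q)=o(\vartheta)$. Missing lattice points can only lower $p_0$. They matter at $x\in X$ only if $l(x)\le1/\vartheta$. In that case $\varsigma(x)\le1/4$, and the term at $x$ alone exceeds $3/2$. Therefore
$$p_0(x)\ge1+\vartheta,\qquad p_0(x\pm h/2)\le1-\vartheta\qquad(x\in X).\tag{A.1}$$
Likewise, $|p_0-1|\le3\vartheta$ at points of $[0,1]$ at distance at least $2\vartheta$ from the holes.

*Statement 1.* Given a tame $\gamma$-fit $G$, put
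$$F=\rho G+\sum_{x\in X}h\big(1-\rho G(x)\big)\kappa_{h\varsigma(x)}(\cdot-x).$$
This is a positive sum with at most $m$ terms. Since $G\le Q^2$ and $|G'|\le Q^3$, the function $|F-p_1|/\rho$ is

- at most $2\gamma\tau_s$ on $I_s$;
- $O(Q^2)$ on the other points within $2\vartheta$ of a hole, a set of measure $O(Q\vartheta)$;
- $O(Q^2\vartheta)$ elsewhere in $[0,1]$.

Its norms outside $[0,1]$ are negligible. Hence both $\|F-p_1\|_r$ and $|\int F-Z|$ are $O(n\gamma\rho\eta^{1/r})$. Normalizing $F$ proves the statement.

*Statement 2.* Multiply the given kernel by $Z$. The terms centered below $0$ are dominated on $(0,\infty)$ by their reflections about $0$. Since $p$ vanishes on $(-\infty,0)$, their sum has $L_r$ norm $O(\epsilon)$. The same holds for the terms centered above $1$. Delete all these terms, leaving a sum $F$ of mass at most $2$ with $\|F-p_1\|_r=O(\epsilon)$.

Let $F_1$ consist of the terms with bandwidth at most $\vartheta/\log Q$ and center at distance at least $\vartheta/2$ from all holes. It is negligible on the holes. The other terms of such small bandwidth are negligible within $h$ of $X$. The sum of the wider terms varies by $O(h\vartheta^{-2}\log^2Q)=o(\vartheta)$ over a distance $h$.

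Since $p_0'=O(1/h)$, the inequalities (A.1) persist, with $3\vartheta/4$ in place of $\vartheta$, on neighborhoods of length $\Omega(\vartheta h)$. As $\epsilon=o(\vartheta^2h)$, each neighborhood contains a point where $F$ satisfies the same inequality with $\vartheta/2$. Thus $F_1$ is larger at a point near each $x\in X$ than at points near $x\pm h/2$. It has at least $|X|$ local maxima, and by (F2) at least $|X|$ terms.

It follows that $G=(F-F_1)/\rho$ has at most $k$ terms, and that
$$\|G-z_s\|_{L_r(I_s)}=O(c_1\eta^{1/r}).$$
For small $c_1$, some $x_s'\in I_s$ therefore satisfies $|G(x_s')-z_s|\le\tau_s/2$. In particular, $G(x_s')\le2Q$.

It remains to move from $x_s'$ to $x_s$. Every term of $G$ has weight at most $2/\rho$.

- A term of bandwidth $\sigma\ge Q^{-5}$, centered within $\sigma\log Q$ of $x_s'$, changes by a factor $1+O(Q^{-5}\log Q)$. If it is centered farther away, both of its values are negligible.
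- A term of smaller bandwidth is negligible on every hole except possibly the nearest one, $I_s$. Replace it by a term of the same bandwidth centered at $x_s$, with height equal to its old value at $x_s'$.

The new sum differs at $x_s$ from $G(x_s')$ by $o(1)\le\tau_s/2$, so it is a $1$-fit. ∎

## REFERENCES

[1] W. Liu, P. P. Pokharel, and J. C. Príncipe, "Correntropy: Properties and applications in non-Gaussian signal processing," *IEEE Trans. Signal Process.*, vol. 55, no. 11, pp. 5286–5298, 2007.

[2] B. Chen, X. Wang, N. Lu, S. Wang, J. Cao, and J. Qin, "Mixture correntropy for robust learning," *Pattern Recognit.*, vol. 79, pp. 318–327, 2018.

[3] B. Chen, Y. Xie, X. Wang, Z. Yuan, P. Ren, and J. Qin, "Multi-kernel correntropy for robust learning," arXiv:1905.10115.

[4] A. T. Kalai, A. Moitra, and G. Valiant, "Efficiently learning mixtures of two Gaussians," in *Proc. STOC*, 2010.

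[5] A. Moitra and G. Valiant, "Settling the polynomial learnability of mixtures of Gaussians," in *Proc. FOCS*, 2010.

[6] J. Acharya, I. Diakonikolas, J. Li, and L. Schmidt, "Sample-optimal density estimation in nearly-linear time," in *Proc. SODA*, 2017.

[7] C. Daskalakis and G. Kamath, "Faster and sample near-optimal algorithms for proper learning mixtures of Gaussians," in *Proc. COLT*, 2014.

[8] J. Li and L. Schmidt, "A nearly optimal and agnostic algorithm for properly learning a mixture of $k$ Gaussians, for any constant $k$," arXiv:1506.01367.

[9] H. He and G. Cheng, "Sharp proper estimation of fixed-component Gaussian location mixtures in polynomial time," arXiv:2608.12701.

[10] A. Liu, J. Li, and A. Moitra, "Robust model selection and nearly-proper learning for GMMs," in *Proc. NeurIPS*, 2022, arXiv:2106.02774.

[11] R. Impagliazzo and R. Paturi, "On the complexity of $k$-SAT," *J. Comput. Syst. Sci.*, vol. 62, no. 2, pp. 367–375, 2001.

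[12] N. Kashyap and M. Krishnapur, "How many modes can a mixture of Gaussians with uniformly bounded means have?" arXiv:2005.01580.

[13] S. Kisfaludi-Bak, "Hyperbolic intersection graphs and (quasi)-polynomial time," in *Proc. SODA*, 2020.

[14] S. Karlin, *Total Positivity*, vol. I. Stanford University Press, 1968.

[15] M. Á. Carreira-Perpiñán and C. K. I. Williams, "On the number of modes of a Gaussian mixture," in *Scale Space Methods in Computer Vision*, LNCS 2695. Springer, 2003, pp. 625–640.

[16] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.
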